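# Hidden borrowing in robust combinations of trial and external control data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization-aware estimators use external controls only to fit a working model for the control outcome, so they remain valid for any external population. Karlsson et al. (2024) combine such an estimator with the trial-only estimator, using the weight that minimizes a sandwich variance. Their guarantee requires the two fitted control models to have different limits. Under standard modeling choices, this requirement fails when the external controls are exchangeable with the trial controls. We determine what the combined estimator does in that case. Its weight grows like $\sqrt n$, and it becomes a dynamic borrowing estimator driven by chance imbalance in the trial. With correct linear models, its limit is non-normal and has variance strictly below the trial-only efficiency bound. It recovers at most $3/8$ of the gain from pooling, and this constant is attained. Under local violations of exchangeability, the worst-case type I error of a nominal level-$\alpha$ test is $\alpha^{1-\rho+o(1)}$ as $\alpha\to0$, where $\rho$ is the fraction of variance that pooling removes. With a misspecified $p$-parameter model, the variance can exceed that of both components by a factor of order $p$, even for identical populations. Last, the same rule applied to three robust estimators can return exactly the fully pooled estimator.

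## 1 Introduction

Small randomized trials are often augmented with external controls. Pooling the two sources is efficient when their populations are exchangeable (Li et al., 2023) and can be badly biased otherwise. Methods that adapt the amount of borrowing to the observed discrepancy reduce this bias, but they pay for their gains when the discrepancy is moderate (Oberst et al., 2022; Yang et al., 2023).

Karlsson et al. (2024) proposed a way around this trade-off. They use the external data only to fit the augmentation term of an estimator whose validity follows from randomization. They then combine this estimator with the trial-only estimator, choosing the weight from the sandwich covariance matrix of a joint M-estimation problem. Their Theorem 2 shows that the combination is asymptotically normal and at least as efficient as either component. It explicitly excludes the case in which the two fitted control models share a limit, because the optimal weight is then $0/0$. That case looks harmless, since the two components agree to first order. It is also the case that arises when the external controls are as good as one could hope. So what does the combined estimator do when exchangeability holds?

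To our knowledge, earlier work does not answer this question. Lavancier and Rochet (2016) study minimum-variance averaging when the covariance matrix is estimated with small relative error, which fails here. The guarantee of De Bartolomeis et al. (2025) for combining several randomization-aware estimators assumes a nonsingular limiting covariance. García Meixide and Ríos Insua (2026) allow a singular one, but with convex weights. The closest mathematical work concerns Wald tests of singular hypotheses (Glonek, 1993; Drton and Xiao, 2016). We take from it the idea of retaining a vanishing gradient as a random quantity, and the use of polar coordinates. That work describes a test statistic for a degenerate contrast. We need the law of an estimator that has been regressed on such a contrast.

Here, we derive that law under exchangeability and its local violations (Theorem 1). We then find the largest efficiency gain under an orthogonality condition (Theorem 2), the order of the largest loss without it (Theorem 3), and the exact exponent of the worst-case type I error (Theorem 4). Last, we show that adding one more component can destroy consistency (Theorem 5). These results do not contradict the theorem of Karlsson et al. They show that its conclusions fail in the case that it excludes.

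## 2 Study design, estimators, and conditions

**Data and estimand:** We observe $n$ independent copies of $O=(X,S,A,Y)\sim P$. Here $X$ contains baseline covariates, $S$ indicates trial participation, $A$ is a binary treatment, and $Y$ is the outcome. External controls have $S=A=0$, and $q=\Pr[S=1]\in(0,1)$. The estimand is $\tau=E[Y^1-Y^0\mid S=1]$. We write $\mathbb P_n$ for sample averages and $\hat q=\mathbb P_nS$. Dots denote derivatives with respect to parameters.

*Condition 1:* $Y=Y^A$. In the trial, $A$ is independent of $(X,Y^0,Y^1)$, with known probabilities $e_a=\Pr[A=a\mid S=1]\in(0,1)$.

*Condition 2:* $Y$ is independent of $S$ given $(X,A=0)$.

Condition 2 is exchangeability, stated for the observed data.

**Working models:** A parametric model $g_1(X;\zeta)$ is fitted to the treated participants. A control model $h(X;\gamma)$, with $\gamma\in\mathbb R^p$, is fitted twice. The trial-only fit $\hat\iota$ and the optimized fit $\hat\gamma$ solve

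$$\mathbb P_n\big[S(1-A)\,\nu(X;\iota)\{Y-h(X;\iota)\}\big]=0,\qquad \mathbb P_n\big[(1-A)\,\eta(X;\hat\beta)\,\dot h(X;\gamma)\{Y-h(X;\gamma)\}\big]=0.$$

Least squares corresponds to $\nu=\dot h$, and other choices of $\nu$ cover generalized linear models. The participation model $\eta(X;\beta)$ is a logistic regression of $S$ on a vector $\tilde x(X)$ among observations with $A=0$. Let $\theta=(\zeta,\iota,\beta,\gamma)$, and let $m(O;\theta)$ stack the four estimating functions.

*Condition 3:* $\hat\theta$ converges in probability to an interior point $\theta_0$, the unique root of $E[m(O;\theta)]$, and $E[\dot m(O;\theta_0)]$ is nonsingular. Near $\theta_0$, $m$ and $g_1$ are continuously differentiable and $h$ is twice continuously differentiable. These functions, these derivatives, and $Y$ have a square-integrable envelope.

**Estimators:** Let

$$F(\zeta,\gamma)=\frac{A}{e_1}\{Y-g_1(X;\zeta)\}+g_1(X;\zeta)-\frac{1-A}{e_0}\{Y-h(X;\gamma)\}-h(X;\gamma).$$

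The trial-only estimator is $\hat\tau_g=\mathbb P_n[SF(\hat\zeta,\hat\iota)]/\hat q$. The optimized randomization-aware estimator is $\hat\tau_h=\mathbb P_n[SF(\hat\zeta,\hat\gamma)]/\hat q$.

Let $\hat\sigma_g^2,\hat\sigma_h^2,\hat\sigma_{gh}$ be the empirical sandwich estimates of their asymptotic variances and covariance, computed from the joint estimating equations for $(q,\theta,\tau_g,\tau_h)$. The combined estimator is $\hat\tau(\hat\lambda)$, where

$$\hat\tau(\lambda)=\lambda\hat\tau_h+(1-\lambda)\hat\tau_g,\qquad \hat\lambda=\frac{\hat\sigma_g^2-\hat\sigma_{gh}}{\hat\sigma_g^2+\hat\sigma_h^2-2\hat\sigma_{gh}}.$$

Its reported asymptotic variance $\hat\sigma^2$ is the minimum over $\lambda$ of the sandwich variance of $\hat\tau(\lambda)$.

Throughout, $p$ is fixed as $n\to\infty$. Bias and variance refer to limiting distributions.

## 3 The combined estimator under exchangeability of populations

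### 3.1 The two control models share a limit

Misspecification of the outcome model is not enough to separate the two fits (see Supplementary Material A.1 for the proof).

**Lemma 1.** *Under Conditions 1 through 3, $\gamma_0=\iota_0$ if the control outcome model is correct. The same holds for any control outcome model if the participation model is correct and $\hat\iota$ is obtained by least squares.*

### 3.2 Limiting distribution

Let $W=(1-A)/e_0-1$, and let $\ell=-E[\dot m]^{-1}m(O;\theta_0)$ be the influence function of $\hat\theta$. Define

$$\phi=\frac Sq\{F(\zeta_0,\iota_0)-\tau\},\qquad u=\frac Sq\,W\,\dot h(X;\iota_0),\qquad d=\ell_\gamma-\ell_\iota .$$

The function $\phi$ is the influence function of $\hat\tau_g$, and $d$ is that of the discrepancy $\hat\gamma-\hat\iota$. The average of $u$ measures chance imbalance between the trial arms. Write

$$\sigma^2=E[\phi^2],\qquad \Sigma=E[uu^\top],\qquad V=E[dd^\top],\qquad c=E[\phi d].$$

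*Condition 4:* The covariance matrix of $(\phi,u,d)$ is nonsingular.

To allow small violations of exchangeability, we sample from $dP^{(n)}=(1+s/\sqrt n)\,dP$. The function $s(O)$ is bounded, vanishes when $S=1$, and satisfies $E[s\mid X,S=0]=0$. Only the external outcomes are perturbed, so the trial and $\tau$ are unchanged.

Set $b=E[ds]$. The choice $s=0$ gives $b=0$. Every $b\in\mathbb R^p$ arises if, in the external population, $Y$ has positive conditional variance and the components of $\dot h$ are linearly independent (Supplementary Material A.3).

Let $(T,U,\Delta)$ be normal with mean $(0,0,b)$ and the covariance matrix of $(\phi,u,d)$. Define

$$C=\Delta^\top E[\phi u]+U^\top c,\qquad Q=\Delta^\top\Sigma\Delta+2\Delta^\top E[ud^\top]U+U^\top VU .$$

**Theorem 1.** *Suppose that Conditions 1, 3, and 4 hold and that $\gamma_0=\iota_0$. Under $P^{(n)}$, both component estimators have limiting distribution $N(0,\sigma^2)$. Moreover, jointly in distribution,*

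$$n(\hat\tau_h-\hat\tau_g)\to U^\top\Delta,\qquad \frac{\hat\lambda}{\sqrt n}\to-\frac CQ,\qquad \hat\sigma^2\to\sigma_\infty^2:=\sigma^2-\frac{C^2}{Q},$$

$$\sqrt n\{\hat\tau(\hat\lambda)-\tau\}\to L:=T-\frac{C\,U^\top\Delta}{Q}.$$

See Supplementary Material A.2 for the proof. The components differ only at order $1/n$. The weight is of order $\sqrt n$, so it turns this difference into a first-order term.

### 3.3 Relation to pooling

The best linear correction of $T$ by the discrepancy is $T_{\rm pool}=T-c^\top V^{-1}\Delta$. It has mean $-c^\top V^{-1}b$ and variance $\sigma^2(1-\rho)$, where

$$\rho=c^\top V^{-1}c/\sigma^2<1.$$

We call $\rho\sigma^2$ the gain from pooling. The limit $L$ simplifies under the following condition.

*Condition 5:* $E[\phi u]=0$, $E[ud^\top]=0$, and $c\ne0$.

By the *linear case* we mean that the participation model is correct, and that both outcome models are least squares regressions on one vector $x(X)$ whose span contains the constants.

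**Lemma 2.** *Suppose that Conditions 1 through 4 hold.*

*(i) If both outcome models are correct, the two equalities in Condition 5 hold.*

*(ii) In the linear case, Condition 5 holds if the control outcome model is correct or if $\tilde x$ spans $x$.*

*(iii) In the linear case with correct outcome models, $\phi-c^\top V^{-1}d$ is the influence function of the efficient pooling estimator. If $\eta$ and $\mathrm{Var}[Y\mid X,A=0]$ are also constant, then $\Sigma V$ is a multiple of the identity.*

See Supplementary Material A.3 for the proof. For least squares regressions on a common $x$, the proof gives $E[\phi u]=0$ without exchangeability. The limiting weight is proportional to $(\gamma_0-\iota_0)^\top E[\phi u]$, so it is zero whenever $\gamma_0\ne\iota_0$. For these models, therefore, the external controls have a first-order effect only in the case that earlier theory excludes.

The mechanism is clearest for $p=1$, for example with no covariates. Under Condition 5,

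$$L=(1-B)\,T+B\,T_{\rm pool},\qquad B=\frac{U^2/\Sigma}{U^2/\Sigma+\Delta^2/V}.$$

The estimator pools to the extent that chance imbalance in the trial exceeds the discrepancy between the sources, each in standard units. Under exchangeability, $B$ has the arcsine distribution on $[0,1]$.

## 4 Efficiency when exchangeability holds

Under Condition 5, this borrowing always helps, by a limited amount (see Supplementary Material A.5 for the proof).

**Theorem 2.** *In the setting of Theorem 1, suppose that Condition 5 holds and $b=0$. Then $L$ is symmetric about zero and is not normal, and*

$$\mathrm{Var}[L]=\sigma^2(1-\kappa\rho)\qquad\text{with}\qquad 0<\kappa\le\tfrac38 .$$

*Equality holds if and only if $p=1$. If $\Sigma V$ is a multiple of the identity, then*

$$\kappa=\frac{3}{4(p+1)}.$$

With correct outcome models, $\sigma^2$ is the semiparametric efficiency bound for the trial (Robins et al., 1994). No combination with a fixed weight falls below that bound, but the combination with the estimated weight does.

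Without Condition 5, the conclusion can be reversed (see Supplementary Material A.6 for the proof).

**Theorem 3.** *In the setting of Theorem 1 with $b=0$, we always have $\mathrm{Var}[L]\le(2p+1)\sigma^2$. This order is sharp. For each $p\ge3$ there is an instance of the linear case, satisfying Conditions 1 through 4 with identical trial and external populations, such that*

$$\liminf_{p\to\infty}\frac{\mathrm{Var}[L]}{p\,\sigma^2}>0 .$$

*For these instances and any fixed $z>0$, the asymptotic coverage of $\hat\tau(\hat\lambda)\pm z\hat\sigma/\sqrt n$ tends to zero as $p\to\infty$.*

The example has one noisy stratum, an omitted quadratic term, and an intercept-only participation model. Its constant is small, so it rules out a general guarantee without describing typical losses. By Lemma 2(ii), adding the outcome regressors to the participation model prevents this failure, even though their true coefficients in that model are zero.

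## 5 Inference when exchangeability nearly holds

The Wald statistic $\sqrt n\{\hat\tau(\hat\lambda)-\tau\}/\hat\sigma$ converges to $L/\sigma_\infty$. The next result gives the price of the gain in Theorem 2 (see Supplementary Material A.7 for the proof). We write $\Phi$ for the standard normal distribution function.

**Theorem 4.** *In the setting of Theorem 1, suppose that Condition 5 holds.*

*(i) Let $b=tc/\sigma$. As $t\to\infty$, for each fixed $z$,*

$$E[L]/\sigma=-t^{-1}+O(t^{-3}),\qquad E[L^2]/\sigma^2=1+5t^{-2}+O(t^{-3}),$$

$$\Pr[L/\sigma_\infty\le z]=\Phi(z)+\Phi'(z)\,t^{-1}-3z\,\Phi'(z)\,t^{-2}+O(t^{-3}).$$

*(ii) Let $\pi(z)=\sup_{b\in\mathbb R^p}\Pr[\,|L|/\sigma_\infty>z\,]$. Then*

$$\pi(z)\le e^{-(1-\rho)z^2/2}\ \text{ for all } z>0,\qquad \lim_{z\to\infty}\frac{\log\pi(z)}{z^2/2}=-(1-\rho).$$

*(iii) If $\Sigma V$ is a multiple of the identity, then for every $b$,*

$$E[L]=-\frac{c^\top V^{-1}b}{2}\int_0^1\omega^p\exp\{-(1-\omega)\,b^\top V^{-1}b/2\}\,d\omega .$$

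By part (i), some local violations make the combined estimator less accurate than both of its components. A two-sided interval loses coverage $6z\Phi'(z)t^{-2}+O(t^{-3})$, so it undercovers at every nominal level. The displayed coefficients do not depend on $p$ or on $P$. With correct homoscedastic models in the linear case, the direction $b\propto c$ corresponds to a constant shift in the external outcome mean.

By part (ii), the worst-case type I error of the nominal level-$\alpha$ test is

$$\alpha^{\,1-\rho+o(1)}\qquad(\alpha\to0).$$

The exponent is the ratio of the pooled variance to the trial-only variance.

For illustration, take the linear case with correct models, a constant treatment effect, a common residual variance, and constant $\eta$. Then $\rho=e_1(1-\eta)$. With 1:1 allocation and many external controls, $\rho$ is close to $1/2$, so the exponent is close to $1/2$. For $p=1$ and $\rho=1/2$, the variance falls by $18.75\%$ under exchangeability. At $b=2\sqrt V$, the absolute bias is $(1+e^{-2})/(4\sqrt2)\approx0.20$ trial-only standard errors.

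## 6 Combining more than two estimators

It is natural to try several control models and combine all the resulting estimators. This can remove robustness altogether.

Suppose that there are no covariates and $E[Y^2]<\infty$. Let $\bar Y_T,\bar Y_C,\bar Y_E$ be the mean outcomes of the treated participants, trial controls, and external controls. Let $v_T,v_C,v_E$ be the sandwich estimates of the variances of these means, and let $\hat e_0,\hat e_1$ be the observed allocation fractions in the trial. Take $\hat g_1=\bar Y_T$ and three control predictions:

$$h_0=\bar Y_C,\qquad h_1=\bar Y_E,\qquad h_2=\hat e_0\bar Y_C+\hat e_1\bar Y_E .$$

The last is the trial's mean control outcome after the unobserved values are imputed by the external mean. Each corresponding randomization-aware estimator $\hat\tau_0,\hat\tau_1,\hat\tau_2$ is consistent and asymptotically normal without exchangeability.

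**Theorem 5.** *Suppose that all three groups are nonempty, $v_C+v_E>0$, and $\hat e_0\ne e_0$. Among combinations of $\hat\tau_0,\hat\tau_1,\hat\tau_2$ with real weights summing to one, every minimizer of the sandwich variance equals*

$$\bar Y_T-\frac{v_E\bar Y_C+v_C\bar Y_E}{v_C+v_E}.$$

See Supplementary Material A.8 for the proof. This identity holds in finite samples, and its conditions hold with probability tending to one if the trial control variance is positive. The result is the inverse-variance pooled estimator, which is then inconsistent whenever the two control means differ.

## 7 Discussion

Randomization protects each component estimator, and every combination with fixed weights. It does not protect a combination whose weights are unrestricted and estimated from a nearly singular sandwich matrix. That rule rebuilds pooling from second-order terms, partly with two components and completely in our example with three.

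There are two simple remedies. The first is to bound the weight. In Theorem 1, $U^\top\Delta\neq0$ almost surely. Hence a data-dependent weight $\lambda_n$ gives an estimator asymptotically equivalent to $\hat\tau_g$ if and only if $\lambda_n=o_p(\sqrt n)$. Truncating $\hat\lambda$ to $[0,1]$ suffices, in agreement with the result of García Meixide and Ríos Insua (2026) for convex weights.

The second remedy is to omit the nuisance corrections from the covariance estimate, as De Bartolomeis et al. (2025) do. The proof of Theorem 1 then applies with $C=\Delta^\top E[\phi u]$ and $Q=\Delta^\top\Sigma\Delta$, so $L=T$ whenever $E[\phi u]=0$. Either remedy gives up the gain in Theorem 2.

That gain is largest for small working models. In the exchangeable simulation scenario of Karlsson et al., a correct linear model has at least 15 coefficients. The formula in Theorem 2 then gives $\kappa\le3/64$, which may explain why the effect was not seen.

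We have not studied the finite-sample accuracy of Theorems 1 through 4. We also assumed simple randomization and one model class for both control fits. Blocked or stratified designs change the distribution of $U$ and need a separate analysis.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

If the control model is correct, Condition 2 implies that its true residual has mean zero given $(X,S,A=0)$. The true parameter therefore solves both population equations.

If the participation model is correct, Condition 2 gives

$$E[S\mid X,Y,A=0]=\eta(X;\beta_0).\tag{A.1}$$

When $\nu=\dot h$, the two population equations are then identical. In either case, uniqueness of the root gives $\gamma_0=\iota_0$. ∎

### A.2 Proof of Theorem 1

We first work under $P$. Write $\|f\|_n^2=\mathbb P_n|f|^2$ and $(T_n,U_n,\Delta_n)=\sqrt n\,\mathbb P_n(\phi,u,d)$.

Under Condition 3, the law of large numbers holds uniformly on a compact neighborhood of $\theta_0$ for the functions listed there (van der Vaart, 1998, Example 19.8). Let $\hat\ell=-\{\mathbb P_n\dot m(\hat\theta)\}^{-1}m(O;\hat\theta)$. The mean value theorem gives

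$$\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\mathbb P_n\ell+o_p(1),\qquad \|\hat\ell-\ell\|_n=o_p(1).$$

In particular, $\sqrt n(\hat\gamma-\hat\iota)=\Delta_n+o_p(1)$.

*The estimators.* We have $\partial_\gamma F=W\dot h$ and $\partial_\zeta F=(e_0/e_1)W\dot g_1$. Since $E[SW\mid X]=0$, the sample averages of $SW\dot g_1$, $SW\dot h$, and $SW\ddot h$ tend to zero uniformly near $\theta_0$. Also $E[SF]=q\tau$ for all parameter values. Hence $\sqrt n(\hat\tau_g-\tau)=T_n+o_p(1)$.

Let $\hat U(\gamma)=\mathbb P_n[SW\dot h(X;\gamma)]/\hat q$. Its derivative is uniformly $o_p(1)$ near $\gamma_0$. Therefore

$$\sqrt n\,\hat U(\gamma)=U_n+o_p(1)\tag{A.2}$$

uniformly on the segment from $\hat\iota$ to $\hat\gamma$. Integrating along that segment, we find that $\hat D=\hat\tau_h-\hat\tau_g$ satisfies

$$n\hat D=U_n^\top\Delta_n+o_p(1).\tag{A.3}$$

*The sandwich matrix.* The estimating function for $\tau_g$ is $S\{F(\zeta,\iota)-\tau_g\}/q$. At the solution, its average derivative is $-1$ in $\tau_g$ and $0$ in $q$. The same holds for $\tau_h$. Inverting the block triangular derivative matrix shows that the sandwich matrix is the empirical Gram matrix of

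$$\hat\phi_g=\frac S{\hat q}\{F(\hat\zeta,\hat\iota)-\hat\tau_g\}+\hat J^\top\hat\ell_\zeta+\hat U(\hat\iota)^\top\hat\ell_\iota,$$

$$\hat\phi_h=\frac S{\hat q}\{F(\hat\zeta,\hat\gamma)-\hat\tau_h\}+\hat J^\top\hat\ell_\zeta+\hat U(\hat\gamma)^\top\hat\ell_\gamma .$$

Here $\hat J=\mathbb P_n[S\,\partial_\zeta F]/\hat q=o_p(1)$ is common to both expressions. It follows that $\|\hat\phi_g-\phi\|_n=o_p(1)$. Moreover,

$$\hat\phi_h-\hat\phi_g=\frac S{\hat q}\big[W\{h(X;\hat\gamma)-h(X;\hat\iota)\}-\hat D\big]+\hat U(\hat\gamma)^\top\hat\ell_\gamma-\hat U(\hat\iota)^\top\hat\ell_\iota .$$

Put $\hat\psi=\sqrt n(\hat\phi_h-\hat\phi_g)$. A Taylor expansion of $h$, with (A.2) and (A.3), gives

$$\|\hat\psi-\Delta_n^\top u-U_n^\top d\|_n=o_p(1).$$

Let $C_n,Q_n$ denote $C,Q$ evaluated at $(U_n,\Delta_n)$. The Cauchy–Schwarz inequality and the law of large numbers give

$$\mathbb P_n[\hat\phi_g\hat\psi]=C_n+o_p(1),\qquad \mathbb P_n[\hat\psi^2]=Q_n+o_p(1).$$

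By definition,

$$\frac{\hat\lambda}{\sqrt n}=-\frac{\mathbb P_n[\hat\phi_g\hat\psi]}{\mathbb P_n[\hat\psi^2]},\qquad \hat\sigma^2=\mathbb P_n[\hat\phi_g^2]-\frac{(\mathbb P_n[\hat\phi_g\hat\psi])^2}{\mathbb P_n[\hat\psi^2]},$$

$$\sqrt n\{\hat\tau(\hat\lambda)-\tau\}=\sqrt n(\hat\tau_g-\tau)+\frac{\hat\lambda}{\sqrt n}\,n\hat D .$$

*Local violations.* For bounded mean-zero $s$, the sample laws under $P^{(n)}$ are contiguous to those under $P$. Under $P^{(n)}$, every square-integrable $f$ with $E[f]=0$ satisfies $\sqrt n\,\mathbb P_nf\to N(E[fs],E[ff^\top])$ (van der Vaart, 1998, Example 6.7 and Lemma 25.14). Thus all the $o_p(1)$ terms remain negligible.

Because $\phi s=0$ and $us=0$, we obtain $(T_n,U_n,\Delta_n)\to(T,U,\Delta)$. Condition 4 gives $Q>0$ almost surely, and the continuous mapping theorem completes the proof. ∎

### A.3 Proof of Lemma 2 and the range of $b$

Write $\epsilon=Y-h(X;\iota_0)$ and $\epsilon_1=Y-g_1(X;\zeta_0)$, with all models evaluated at their limits. When $\gamma_0=\iota_0$, there are nonsingular matrices $M_\iota,M_\gamma$ such that

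$$\ell_\iota=M_\iota^{-1}S(1-A)\nu\epsilon,\qquad \ell_\gamma=M_\gamma^{-1}\big\{(1-A)\eta\dot h\epsilon+E[(1-A)\epsilon\,\dot h\dot\eta^\top]\,\ell_\beta\big\}.\tag{A.4}$$

Here $\ell_\beta$ depends only on $(X,S,A)$. Also

$$\phi=\frac Sq\Big\{\frac A{e_1}\epsilon_1-\frac{1-A}{e_0}\epsilon+g_1-h-\tau\Big\}.\tag{A.5}$$

*The range of $b$.* By (A.4),

$$M_\gamma b=E\big[\eta\dot h\,\{Y-E(Y\mid X,S=0)\}\,s\big].$$

These vectors form a linear space. The right side is unchanged when a bounded function on $\{S=0\}$ is centered given $X$. So a vector $a$ orthogonal to this space satisfies $a^\top\dot h\,\{Y-E(Y\mid X,S=0)\}=0$ almost surely on $\{S=0\}$. The conditions stated in Section 3.2 force $a=0$.

*Part (i).* Both $A\epsilon_1$ and $(1-A)\epsilon$ have mean zero given $(X,S,A)$. With (A.5) and $E[SW\mid X]=0$, this gives $E[\phi u]=0$. The coefficient of $\ell_\beta$ in (A.4) vanishes. Hence $d$ is $(1-A)\epsilon$ times a function of $(X,S)$, and $E[ud^\top]=0$.

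*Part (ii).* The normal equations give $E[SAx\epsilon_1]=E[S(1-A)x\epsilon]=0$. Since $W$ is constant in each arm, (A.5) gives $E[\phi u]=0$.

For $f=f(X,Y)$, write $\langle f\rangle=E[(1-A)\eta(1-\eta)f]$. By (A.1), $M_\iota=M_\gamma=M:=E[S(1-A)xx^\top]$. For logistic regression, $\dot\eta=\eta(1-\eta)\tilde x$ and $\ell_\beta=\langle\tilde x\tilde x^\top\rangle^{-1}(1-A)\tilde x(S-\eta)$. Substituting in (A.4),

$$d=M^{-1}(1-A)(\eta-S)\,r,\qquad r=x\epsilon-\langle\epsilon\,x\tilde x^\top\rangle\langle\tilde x\tilde x^\top\rangle^{-1}\tilde x .\tag{A.6}$$

By construction, $\langle r\tilde x^\top\rangle=0$. If $\tilde x$ spans $x$, it follows that $\langle rx^\top\rangle=0$. If the control model is correct, then $r=x\epsilon$, and again $\langle rx^\top\rangle=0$.

Equation (A.1) also gives

$$E[(1-A)S(\eta-S)f]=-\langle f\rangle,\qquad E[(1-A)(\eta-S)^2f]=\langle f\rangle .$$

Therefore

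$$E[du^\top]=-\frac{e_1}{qe_0}M^{-1}\langle rx^\top\rangle=0,\qquad V=M^{-1}\langle rr^\top\rangle M^{-1}.$$

After a linear change of regressors, we may take $x_1=1$. On $\{A=0\}$, $\phi$ equals $-S/(qe_0)$ times the sum of $\epsilon$ and a linear function of $x$. Hence

$$c=\frac{M^{-1}\langle r\epsilon\rangle}{qe_0}=\frac{M^{-1}\langle r\,r_1\rangle}{qe_0},\qquad \rho\sigma^2=\frac{\langle r_1^2\rangle}{(qe_0)^2}.$$

The last quantity is positive because $V$ is nonsingular.

*Part (iii).* Now $r=x\epsilon$, so $c^\top V^{-1}d=(1-A)(\eta-S)\epsilon/(qe_0)$. Thus

$$\phi-c^\top V^{-1}d=\frac Sq\Big\{\frac A{e_1}\epsilon_1+g_1-h-\tau\Big\}-\frac{(1-A)\eta}{qe_0}\,\epsilon .$$

This is the efficient influence function of Li et al. (2023) with variance ratio one, as implied by Condition 2. If $\eta$ and the residual variance are constant, both $\Sigma$ and $\langle rr^\top\rangle$ are multiples of $M$. Then $\Sigma V$ is a multiple of the identity. ∎

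### A.4 A canonical form under Condition 5

Take a singular value decomposition $\Sigma^{1/2}V^{1/2}=O_1\Lambda O_2^\top$, where $\Lambda=\mathrm{diag}(a_1,\dots,a_p)$ and each $a_j>0$. Define

$$v=O_1^\top\Sigma^{-1/2}U,\quad y=O_2^\top V^{-1/2}\Delta,\quad \mu=O_2^\top V^{-1/2}b,\quad k=O_2^\top V^{-1/2}c/\sigma .$$

Then $|k|^2=\rho$, and

$$U^\top\Delta=v^\top\Lambda y,\qquad C=\sigma k^\top\Lambda v,\qquad Q=|\Lambda v|^2+|\Lambda y|^2 .$$

Put $\xi=y-\mu$. We can write $T/\sigma=k^\top\xi+\sqrt{1-\rho}\,Z$, where $(v,\xi,Z)$ is standard normal in $\mathbb R^{2p+1}$. In A.5 and A.7 we divide by $\sigma$, so that

$$L=k^\top\xi+\sqrt{1-\rho}\,Z-G,\qquad \sigma_\infty^2=1-H,$$

$$G=\frac{(k^\top\Lambda v)(v^\top\Lambda y)}{Q},\qquad H=\frac{(k^\top\Lambda v)^2}{Q}.$$

The Cauchy–Schwarz inequality gives $|G|\le|v|/2$ and $0\le H\le\rho$.

### A.5 Proof of Theorem 2

Here $y=\xi$. The variable $L$ is an odd function of $(v,\xi,Z)$, so it is symmetric, and

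$$\mathrm{Var}[L]=1-2E[k^\top\xi\,G]+E[G^2].$$

The denominator $Q$ is even in every coordinate. Dropping terms that are odd in some coordinate,

$$E[k^\top\xi\,G]=\sum_jk_j^2\,E\Big[\frac{a_j^2v_j^2\xi_j^2}{Q}\Big],\qquad E[G^2]=\sum_{j,l}k_j^2\,E\Big[\frac{a_j^2a_l^2v_j^2v_l^2\xi_l^2}{Q^2}\Big].$$

Write $(v_j,\xi_j)=\sqrt{2R_j}\,(\cos\vartheta_j,\sin\vartheta_j)$, with independent standard exponential $R_j$ and uniform angles $\vartheta_j$. Then $Q=2\sum_la_l^2R_l$. Let $w_j=a_j^2R_j/\sum_la_l^2R_l$.

The angular averages are $E[\cos^2\vartheta]=1/2$, $E[\cos^2\vartheta\sin^2\vartheta]=1/8$, and $E[\cos^4\vartheta\sin^2\vartheta]=1/16$. The angular factor in the second sum is thus $1/16$ whether or not $j=l$. Hence

$$E[k^\top\xi\,G]=\tfrac14\sum_jk_j^2E[w_jR_j],\qquad E[G^2]=\tfrac18\sum_{j,l}k_j^2E[w_jw_lR_l].$$

For a polynomial $f$ in $w$, integration by parts gives $E[R_lf]=E[f+R_l\,\partial f/\partial R_l]$. Also $R_l\,\partial w_j/\partial R_l=w_j(\mathbf 1\{j=l\}-w_l)$. Consequently,

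$$E[w_jR_j]=E[2w_j-w_j^2],\qquad \sum_lE[w_jw_lR_l]=E[2w_j+w_j^2-2w_j|w|^2].$$

It follows that $\mathrm{Var}[L]=1-\kappa\rho$, where

$$\kappa=\sum_j\frac{k_j^2}{\rho}\,\kappa_j,\qquad \kappa_j=\tfrac18E\big[w_j(6-5w_j+2|w|^2)\big].$$

Each $\kappa_j$ is positive. Since $|w|^2\le w_j^2+(1-w_j)^2$,

$$\kappa_j\le\tfrac18E[8w_j-9w_j^2+4w_j^3].$$

This cubic is strictly increasing, because its derivative $8-18w+12w^2$ has no real root, and it equals 3 at $w=1$. Thus $\kappa\le3/8$. Equality holds for $p=1$, where $w_1=1$. It fails for $p\ge2$, where every $w_j<1$ almost surely.

If $\Sigma V$ is a multiple of the identity, the $a_j$ are equal and $w$ is uniform on the simplex. Then $E[w_j]=1/p$ and $E[w_j^2]=E[w_j|w|^2]=2/\{p(p+1)\}$. This gives $\kappa=3/\{4(p+1)\}$.

Finally, $L$ is positively homogeneous of degree one in $(v,\xi,Z)$. It is continuous at the unit vector $(0,k,\sqrt{1-\rho})$, where it equals 1. For each $\varepsilon\in(0,1)$ it therefore exceeds $1-\varepsilon$ on a spherical cap. So, for some $K_\varepsilon>0$ and all $t>0$,

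$$\Pr[L>t]\ge K_\varepsilon\Pr[\chi^2_{2p+1}>t^2/(1-\varepsilon)^2].$$

No centered normal law with variance below 1 satisfies this for every $\varepsilon$. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Choose an orthonormal basis $f=(f_1,\dots,f_{2p+1})$ for the span of $(\phi,u,d)$. Write $\phi=a^\top f$, $u=B_uf$, and $d=B_df$, so that $|a|=\sigma$. We can represent $(T,U,\Delta)=(a^\top Z,B_uZ,B_dZ)$ with $Z$ standard normal in $\mathbb R^{2p+1}$.

Let $g=B_u^\top\Delta+B_d^\top U$. Then $C=a^\top g$, $Q=|g|^2$, and $g^\top Z=2U^\top\Delta$. Hence

$$L=a^\top\Big(I-\frac{gg^\top}{2|g|^2}\Big)Z .$$

This is odd in $Z$ and satisfies $|L|\le\sigma|Z|$, which proves the bound.

*Construction.* Let $N=p-2$ and $X=(J,K)$. Take $J$ uniform on $\{0,\dots,N\}$. Independently, let $K$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$. Let $\varepsilon$ be an independent symmetric sign, and set

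$$Y^0=Y^1=Y=\sqrt N\,\varepsilon\,\mathbf 1\{J=0\}+(2K^2-1)\,\mathbf 1\{J\ge1\}.$$

Let $(S,A)$ be independent of $(X,Y)$ and uniform on $\{(1,1),(1,0),(0,0)\}$. Then $q=2/3$ and $e_0=\eta=1/2$. The participation model with $\tilde x=1$ is correct.

Let $x$ consist of $\mathbf 1\{J=0\}$, $\mathbf 1\{J\ge1\}$, and $K\mathbf 1\{J=j\}$ for $1\le j\le N$, each scaled to have unit second moment. Then $E[xx^\top]=I$ and $E[xY]=0$, so all limiting outcome coefficients are zero. Conditions 1 through 3 hold.

Put $I_1=S(1-2A)$ and $I_2=(1-A)(2S-1)$. Then $E[I_1^2]=E[I_2^2]=2/3$ and $E[I_1I_2]=1/3$. Formula (A.6) holds throughout the linear case, and here $r=xY$ and $M=I/3$. Therefore

$$\phi=-3I_1Y,\qquad u=\tfrac32I_1x,\qquad d=-\tfrac32I_2\,xY .$$

Direct calculation gives $E[\phi u]=0$, $\sigma^2=12N/(N+1)$, and

$$\Sigma=\tfrac32I,\qquad V=\tfrac32\,\mathrm{diag}(N,1,\dots,1),\qquad E[ud^\top]=-\tfrac34\,\mathrm{diag}(0,0,1,\dots,1),$$

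$$c=\tfrac32\Big(\frac{N}{\sqrt{N+1}},\ \sqrt{\frac{N}{N+1}},\ 0,\dots,0\Big)^\top .$$

Among treated participants, $d=0$ and the components of $(\phi,u)$ are linearly independent. Since $V$ is nonsingular, Condition 4 holds.

*The limit in $p$.* The pairs $(U_j,\Delta_j)$ are independent. The variables $Z_1=U_1/\sqrt{3/2}$ and $Z_2=\Delta_1/\sqrt{3N/2}$ are independent standard normals. As $N\to\infty$, the law of large numbers gives

$$\frac{U^\top\Delta}{N}=-\frac34+o_p(1),\qquad \frac{C}{\sqrt N}=\Big(\frac32\Big)^{3/2}Z_1+o_p(1),$$

$$\frac QN=\frac94(Z_2^2+1)+\frac98+\frac94(Z_1^2+1)+o_p(1).$$

Since $T=O_p(1)$ and $\sigma^2\to12$,

$$\frac{L}{\sigma\sqrt N}\to\frac{Z_1}{\sqrt8\,(2Z_1^2+2Z_2^2+5)}$$

in distribution. The limit is nonzero almost surely, so Fatou's lemma gives the variance claim. It also follows that $|L|/\sigma\to\infty$ in probability. Because $\sigma_\infty\le\sigma$, the coverage tends to zero. ∎

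### A.7 Proof of Theorem 4

*Part (i).* Here $\mu=tk$. Let $a=|\Lambda k|$ and $N=k^\top\Lambda v/a$, which is standard normal and independent of $(\xi,Z)$. Then

$$Q=t^2a^2+2t\,k^\top\Lambda^2\xi+|\Lambda\xi|^2+|\Lambda v|^2,\qquad G=\frac{aN(taN+v^\top\Lambda\xi)}{Q},\qquad H=\frac{a^2N^2}{Q}.$$

Expanding in $1/t$,

$$G=\frac{N^2}{t}+\frac{G_2}{t^2}+O(t^{-3}),\qquad H=\frac{N^2}{t^2}+O(t^{-3}),\qquad G_2=\frac{Nv^\top\Lambda\xi}{a}-\frac{2N^2k^\top\Lambda^2\xi}{a^2}.$$

These remainders are $O(t^{-3})$ in every finite moment norm. Indeed, on the event $|\Lambda\xi|\le ta/2$ we have $Q\ge t^2a^2/4$. For $t\ge1$, the remainders there are at most $t^{-3}$ times a fixed polynomial in $|v|$ and $|\xi|$. The complementary event has exponentially small probability, and on it we use $|G|\le|v|/2$ and $H\le\rho$.

Since $E[Nv]=\Lambda k/a$, we have $E[G_2\mid\xi]=-k^\top\Lambda^2\xi/a^2$. Up to $O(t^{-3})$, it follows that

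$$E[G]=t^{-1},\qquad E[k^\top\xi\,G]=-t^{-2},\qquad E[G^2]=3t^{-2}.$$

These give the bias and the mean squared error.

Let $\Psi$ be the distribution function of $\sqrt{1-\rho}\,Z$. Its derivatives are bounded. Conditioning on $(v,\xi)$,

$$\Pr[L/\sigma_\infty\le z]=E[\Psi(z-k^\top\xi+R)],$$

where

$$R=G+z(\sqrt{1-H}-1)=\frac{N^2}{t}+\frac{G_2-zN^2/2}{t^2}+O(t^{-3}).$$

Gaussian convolution gives $E[\Psi^{(j)}(z-k^\top\xi)]=\Phi^{(j)}(z)$. Gaussian integration by parts gives $E[\xi\,\Psi'(z-k^\top\xi)]=-k\,\Phi''(z)$, and hence $E[G_2\Psi'(z-k^\top\xi)]=\Phi''(z)$. A second-order Taylor expansion now yields

$$\Pr[L/\sigma_\infty\le z]=\Phi(z)+\frac{\Phi'(z)}{t}+\frac{\Phi''(z)-\tfrac12z\Phi'(z)+\tfrac32\Phi''(z)}{t^2}+O(t^{-3}).$$

The claim follows from $\Phi''(z)=-z\Phi'(z)$.

*Part (ii), upper bound.* Let $N'=v^\top\Lambda y/|\Lambda y|$. Given $(\xi,Z)$ it is standard normal, so $T^2+N'^2\sim\chi^2_2$ for every $\mu$.

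Let $\omega=H/\rho$. Then $\omega\le|\Lambda v|^2/Q$, and so $|\Lambda y|^2/Q\le1-\omega$. Therefore

$$G^2=H\,\frac{|\Lambda y|^2}{Q}\,N'^2\le\rho\,\omega(1-\omega)N'^2 .$$

By the Cauchy–Schwarz inequality,

$$\frac{L^2}{\sigma_\infty^2}\le(T^2+N'^2)\,\frac{1+\rho\omega(1-\omega)}{1-\rho\omega}\le\frac{T^2+N'^2}{1-\rho}.$$

The last step is equivalent to $(1-\rho)\omega(1-\omega)\le1-\omega$. The bound follows from $\Pr[\chi_2^2>x]=e^{-x/2}$.

*Part (ii), lower bound.* Fix $\delta>\sqrt{1-\rho}$. At $(v,y)=(\Lambda^{-1}k,0)$ we have $H=\rho$ and $G=0$. By continuity, there are balls $\mathcal B_1$ around $\Lambda^{-1}k$ and $\mathcal B_2$ around 0 such that $\sigma_\infty\le\delta$ and $|k^\top y-G|\le1$ on $\mathcal B_1\times\mathcal B_2$.

Take $\mu=z\delta k$, and consider the three independent events

$$v\in\mathcal B_1,\qquad y\in\mathcal B_2,\qquad \sqrt{1-\rho}\,Z<-z\delta(1-\rho)-1 .$$

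On their intersection,

$$L=(k^\top y-G)-z\delta\rho+\sqrt{1-\rho}\,Z<-z\delta\le-z\sigma_\infty .$$

Their log probabilities are, respectively, $O(1)$, $-z^2\delta^2\rho/2+O(z)$, and $-z^2\delta^2(1-\rho)/2+O(z)$. Thus $\log\pi(z)\ge-z^2\delta^2/2+O(z)$. Letting $z\to\infty$ and then $\delta\downarrow\sqrt{1-\rho}$ proves the limit.

*Part (iii).* We may take $\Lambda=I$, since $G$ is unchanged when $\Lambda$ is rescaled. Symmetry in $v$ gives $E[G]=E[v_1^2\,k^\top y/Q]$. Use $1/Q=\int_0^\infty e^{-xQ}dx$ and put $\omega=(1+2x)^{-1}$. Then

$$E[v_1^2e^{-x|v|^2}]=\omega^{p/2+1},\qquad E[y\,e^{-x|y|^2}]=\mu\,\omega^{p/2+1}e^{-(1-\omega)|\mu|^2/2}.$$

Fubini's theorem applies because $v_1^2/Q\le1$. With $|dx|=d\omega/(2\omega^2)$,

$$E[G]=\frac{k^\top\mu}{2}\int_0^1\omega^pe^{-(1-\omega)|\mu|^2/2}\,d\omega .$$

In the original units, $E[L]=-\sigma E[G]$, $\sigma k^\top\mu=c^\top V^{-1}b$, and $|\mu|^2=b^\top V^{-1}b$. ∎

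### A.8 Proof of Theorem 5

Let $\hat w=\hat e_0/e_0-1$ and $\hat\delta=\bar Y_E-\bar Y_C$. The randomization-aware estimator with constant control prediction $h$ is

$$\bar Y_T-\bar Y_C+\hat w(h-\bar Y_C).$$

Since $\hat e_1=e_1-e_0\hat w$,

$$\hat\tau_1-\hat\tau_0=\hat w\,\hat\delta,\qquad \hat\tau_2-\hat\tau_0=(e_1\hat w-e_0\hat w^2)\,\hat\delta .$$

The combinations with weights summing to one are therefore exactly

$$\bar Y_T-\bar Y_C+f(\hat w)\hat\delta,\qquad f(w)=\alpha_1w+\alpha_2w^2,\quad(\alpha_1,\alpha_2)\in\mathbb R^2 .\tag{A.7}$$

The empirical influence values that define a sandwich matrix are derivatives of the estimators with respect to the observation weights. The identities above hold under any positive reweighting of the observations, so the chain rule applies to (A.7).

The influence values of each group mean vanish outside that group and sum to zero within it. Those of $\hat w$ are constant within each group. The sandwich covariance of $(\bar Y_T,\bar Y_C,\bar Y_E,\hat w)$ is therefore diagonal, with entries $(v_T,v_C,v_E,v_w)$. The sandwich variance of (A.7) is

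$$v_T+\{1+f(\hat w)\}^2v_C+f(\hat w)^2v_E+f'(\hat w)^2\,\hat\delta^2v_w .$$

The linear map $(\alpha_1,\alpha_2)\mapsto(f(\hat w),f'(\hat w))$ has determinant $\hat w^2\neq0$, so these two values can be chosen freely. Every minimizer makes the last term zero and has $f(\hat w)=-v_C/(v_C+v_E)$. Substituting this value in (A.7) gives the stated estimator. ∎
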